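\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand\mA{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}

\title{\bf MSP Revisited: A Short Proof of\\ Sparse Recovery by Multi-step Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bounds and sign consistency that Yang, Zhu and George stated for their Multi-step Screening Procedure (MSP). A translation of the Gaussian noise shows that, with high probability, no variable has both a large Lasso coefficient and a large correlation with the noise, however many variables there are. The rest is a deterministic induction on the usual cone inequality. The proof covers the whole range of dimensions in the original theorem, with smaller constants and a weaker sparsity condition. It also shows that the true model is reached by the third step and that the iterates converge. When the initial Lasso has several minimizers we use a fixed rule to choose among them, and an example shows that the theorem is false if this choice is left unrestricted.
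\end{abstract}

\section{Introduction}

A central task in high-dimensional regression is to identify the few predictors that carry the signal. The Lasso (Tibshirani, 1996) estimates a sparse coefficient vector well under a restricted eigenvalue condition (Bickel et al., 2009), but it finds the exact support essentially only under the irrepresentable condition (Zhao and Yu, 2006).

Reweighting the penalty removes this restriction. Zou (2006) introduced the adaptive lasso, and Zhou et al.\ (2009) and van de Geer et al.\ (2011) analyzed it in high dimensions with the Lasso as initial estimator. B\"uhlmann and Meier (2008) suggested iterating it. Related multi-stage schemes were studied by Zhang (2010, 2013), Huang and Zhang (2012) and Fan et al.\ (2014). Yang, Zhu and George (2018), henceforth YZG, proposed MSP, which refits an adaptive lasso on the surviving variables with a fixed penalty of order $(n\log n)^{1/2}$. Their main result, Theorem~1, gives sign consistency and error bounds with probability $1-1/n$. Neither this penalty nor the bounds involve the number $p$ of predictors, although $\log p$ may be almost as large as $n$.

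The purpose of this paper is to prove that theorem by an elementary argument with the following features:
\begin{itemize}
\item[(1)] One change of variables in a Gaussian integral removes the dependence on $p$. This step needs no assumption on the correlations among the predictors.
\item[(2)] One standard inequality treats the initial Lasso and every later step. No least squares estimate or inverse Gram matrix on a random set of variables appears, and no dual certificate is constructed.
\item[(3)] The optimality condition for a single coordinate both closes the induction and removes every irrelevant variable by the third step.
\end{itemize}

Section~2 recalls the algorithm and relates the argument to earlier work. Section~3 states the results. Complete proofs follow in the Supplementary Material, where S.1 and S.2 contain the entire proof of the theorem for $p\geqslant n$.

\section{Method}

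The data follow the linear model
\[ y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \]
where $X$ is a deterministic $n\times p$ matrix, $p\geqslant2$, whose columns satisfy $X_j^TX_j=n$. The vector $\beta$ has support $S$ of size $q\geqslant1$. The quantities $X,\beta,p,q$ may depend on $n$, while $\sigma$ is fixed. With the tuning parameters of YZG,
\[ \lambda_0=4\sigma(n\log p)^{1/2},\qquad \lambda=4\sigma(n\log n)^{1/2}, \]
MSP computes vectors $\hat\beta^{[k]}$, with supports $\mA^{[k]}$, in the following way.
\begin{itemize}
\item The first vector is the Lasso estimate,
\[ \hat\beta^{[1]}=\arg\min_b\Big\{\tfrac12\|y-Xb\|_2^2+\lambda_0\|b\|_1\Big\}. \]
\item For $k\geqslant2$, the vector $\hat\beta^{[k]}$ minimizes
\[ \tfrac12\|y-Xb\|_2^2+\lambda\sum_{j\in\mA^{[k-1]}}|b_j|/|\hat\beta_j^{[k-1]}| \]
over all $b$ supported on $\mA^{[k-1]}$.
\end{itemize}
The MSP estimate is $\hat\beta=\lim_k\hat\beta^{[k]}$.

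The Lasso minimizer is unique when the columns of $X$ are in general position (Tibshirani, 2013). YZG do not specify what to do when it is not unique. To cover every design, we let $\hat\beta^{[1]}$ be the lexicographically first minimizer, which exists because the set of minimizers is compact. For $k\geqslant2$ any minimizer may be used.

The proof follows one quantity. Let $z_j=X_j^T\epsilon/n$ be the correlation of the $j$th variable with the noise. The next penalty on this variable dominates its noise as soon as
\begin{equation}\label{eq:idea}
|z_j\hat\beta_j^{[k]}|\leqslant\lambda/(2n).
\end{equation}
We show that the Lasso satisfies \eqref{eq:idea} for every $j\notin S$. From then on an irrelevant coefficient can only decrease in absolute value, so \eqref{eq:idea} persists without any further probabilistic argument.

\subsection{Relationship to other analyses}

In their Section~2.1, YZG explain the theorem by writing each iterate as the least squares estimate on its active set minus a correction, and comparing the two terms. That route calls for control of inverse Gram matrices on random sets of columns. Here only the Gram matrix of $X_S$ is inverted, and only to prove convergence. Their detailed proof is in a supplement that is absent from the arXiv text and that we have not seen, so our comparison is with this outline. We know of no other proof of the theorem.

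The closest earlier selection result is that of Zhou et al.\ (2009, Theorem~4.3 and Corollary~4.4). Their penalty exceeds the product of separate bounds on the two factors in \eqref{eq:idea}, which makes $\lambda$ of order $q^{1/2}\log p$. Under a restricted eigenvalue condition alone, they also require $\min_{j\in S}|\beta_j|$ to be at least of order $q(\log p/n)^{1/2}$. Both requirements can fail under the assumptions of YZG. Proposition~\ref{prop:shift} below bounds the two factors jointly.

Several ingredients are borrowed. Lemma~\ref{lem:cone} is the cone argument of Bickel et al.\ (2009), with weights as in Zhang (2010) and Huang and Zhang (2012). Bounding false positives through the optimality conditions, the prediction error and the initial estimate follows van de Geer et al.\ (2011). The case $p<n$ uses Gaussian concentration in the manner of Bellec and Tsybakov (2016) and Bellec et al.\ (2018).

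We have not found Proposition~\ref{prop:shift} in the literature, but it is close in spirit to selective inference. Lee et al.\ (2016) exploit the fact that the Lasso is affine in $y$ once its signs are fixed. Liu et al.\ (2018) and Sengupta and Janson (2024) condition on the selection of a single variable. Fithian et al.\ (2014) sum such conditional error probabilities against the expected number of selections.

\section{Theoretical results}

Write $C=X^TX/n$ and $z=X^T\epsilon/n$. The two conditions below are those of YZG, with fixed positive constants $K_1$ and $K_2$.
\begin{enumerate}
\item[] (C.1) Beta-min condition: $\min_{j\in S}|\beta_j|>K_1n^{(c_3-1)/2}$.
\item[] (C.2) Restricted eigenvalue condition: $v^TCv\geqslant K_2\|v\|_2^2$ on the cone
\[ G(S)=\{v\in\mathbb R^p:\|v_{S^c}\|_1\leqslant3\|v_S\|_1\}. \]
\end{enumerate}
The dimensions satisfy $p=O(\exp(n^{c_1}))$ and $q=O(n^{c_2})$, with fixed exponents $c_1,c_2\geqslant0$ such that
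\begin{equation}\label{eq:dim}
c_1+c_2<c_3,\qquad 1/2+c_2<c_3<1.
\end{equation}
YZG assume $c_1+c_2<c_3$ and $(1+3c_2)/2<c_3<1$, which imply \eqref{eq:dim}.

The first result concerns the Lasso step alone and uses none of these conditions.

\begin{prop}\label{prop:shift}
For every $t>0$,
\[ P\Big(|\hat\beta_j^{[1]}|>t\text{ and }|z_j|>t\text{ for some }j\Big)\leqslant2n\exp\Big(-\frac{nt^2}{2\sigma^2}\Big). \]
\end{prop}

\begin{rmk}
The factor in front is $n$, where the usual union bound has $p$. This does not follow from $|\mA^{[1]}|\leqslant n$ alone, because $\mA^{[1]}$ depends on the noise and can contain the variables most correlated with it. The proposition says that such variables enter with very small coefficients.
\end{rmk}

The main theorem now reads as follows.

\begin{thm}\label{thm}
Assume (C.1), (C.2) and \eqref{eq:dim}, and fix $0<K_3<K_1$. For all sufficiently large $n$, the following hold together with probability at least $1-1/n$. The iterates converge to a limit $\hat\beta$,
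\[ \sign(\hat\beta)=\sign(\hat\beta^{[k]})=\sign(\beta)\quad\text{for all }k\geqslant3, \]
and
\begin{equation}\label{eq:bounds}
\|\hat\beta-\beta\|_2\leqslant\frac{6\sigma}{K_2K_3}\Big(\frac{q\log n}{n^{c_3}}\Big)^{1/2},\qquad
\|\hat\beta-\beta\|_1\leqslant\frac{6\sigma q}{K_2K_3}\Big(\frac{\log n}{n^{c_3}}\Big)^{1/2}.
\end{equation}
\end{thm}

\begin{rmk}
Theorem~1 of YZG asserts $\sign(\hat\beta)=\sign(\beta)$ and \eqref{eq:bounds} with the larger constants $8$ and $32$. The restriction to large $n$ is implicit there, since the hypotheses on $p$ and $q$ are asymptotic. We use the Gaussian density in Proposition~\ref{prop:shift}, and make no claim about the subgaussian extension mentioned in their Remark~5.
\end{rmk}

The last result is not needed for Theorem~\ref{thm}. It shows that some convention on ties has to be read into the original statement.

\begin{prop}\label{prop:ties}
(i) If $p<n$ or $2c_1+c_2\leqslant1$, then Theorem~\ref{thm} holds whichever Lasso minimizer is taken as $\hat\beta^{[1]}$.

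(ii) There are models satisfying the assumptions of YZG with $(c_1,c_2,c_3)=(0.7,0,0.8)$ in which the following has probability tending to one. There is a Lasso minimizer, with linearly independent active columns, from which MSP keeps two irrelevant coefficients above $\sigma n^{-0.2}/5$ in absolute value at every step.
\end{prop}

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S.1\quad Proof of Proposition~\ref{prop:shift}}

Let $L_\epsilon$ be the Lasso objective when the noise is $\epsilon$, and let $b(\epsilon)$ be its first minimizer. The map $\epsilon\mapsto b(\epsilon)$ is semialgebraic, hence measurable. We need two facts about $b=b(\epsilon)$.

\emph{(a) At most $n$ entries of $b$ are nonzero.} Otherwise $Xv=0$ for some $v\neq0$ supported within the support of $b$. The function $s\mapsto L_\epsilon(b+sv)$ is affine near $0$ and minimal at $0$, so it is constant near $0$. For small $s>0$, one of $b\pm sv$ is then a minimizer that precedes $b$, a contradiction.

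\emph{(b) If $|s|<|b_j|$, then $b(\epsilon+sX_j)=b+se_j$, where $e_j$ is the $j$th coordinate vector.} Replacing $(\epsilon,b)$ by $(\epsilon+sX_j,b+se_j)$ changes neither the residual nor the signs. Hence the convex functions $v\mapsto L_\epsilon(b+v)$ and $v\mapsto L_{\epsilon+sX_j}(b+se_j+v)$ differ by a constant near $0$. Whether $0$ is the first minimizer of a convex function is decided in any neighborhood of $0$, since a competitor $v$ can be replaced by $\theta v$ with $0<\theta<1$. This proves (b).

Now fix $j$ and $\tau\in\{-1,1\}$, and let $E_{j,\tau}=\{\epsilon:|b_j(\epsilon)|>t,\ \tau z_j>t\}$. For $\epsilon\in E_{j,\tau}$ put $\epsilon'=\epsilon-\tau tX_j$. Then $b_j(\epsilon')\neq0$ by (b), and
\[ \|\epsilon\|_2^2-\|\epsilon'\|_2^2=2nt\tau z_j-nt^2\geqslant nt^2. \]
So this translation maps $E_{j,\tau}$ into $\{b_j\neq0\}$ and multiplies the Gaussian density by at least $e^{nt^2/(2\sigma^2)}$. It follows that
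\[ P(E_{j,\tau})\leqslant e^{-nt^2/(2\sigma^2)}P(b_j\neq0). \]
Sum over $j$ and $\tau$, and note that $\sum_jP(b_j\neq0)\leqslant n$ by (a). \qed

\subsection*{S.2\quad Proof of Theorem~\ref{thm}}

Write $\|h\|_C=(h^TCh)^{1/2}$. Since $C_{jj}=1$, the Cauchy--Schwarz inequality gives $|(Ch)_j|\leqslant\|h\|_C$.

\begin{lem}\label{lem:cone}
Assume (C.2). Let $\mA\supseteq S$, and let $b$ minimize $\frac1{2n}\|y-Xb\|_2^2+\sum_{j\in\mA}w_j|b_j|$ over vectors supported on $\mA$, where all $w_j>0$. Suppose that for some $w>0$,
\[ \max(w_j,2|z_j|)\leqslant w\quad(j\in S),\qquad \max(w,2|z_j|)\leqslant w_j\quad(j\in\mA\setminus S). \]
Then $h=b-\beta$ satisfies $K_2^{1/2}\|h\|_2\leqslant\|h\|_C\leqslant\frac32w(q/K_2)^{1/2}$.
\end{lem}

\begin{proof}
The optimality conditions are
\begin{equation}\label{eq:kkt}
(Ch)_j=z_j-w_js_j,\qquad |s_j|\leqslant1,\qquad s_jb_j=|b_j|\qquad(j\in\mA).
\end{equation}
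Multiply by $h_j$ and sum. As $h_j=b_j$ outside $S$, we get
\[ \|h\|_C^2\leqslant\tfrac32w\|h_S\|_1-\tfrac12w\|h_{S^c}\|_1. \]
Thus $h\in G(S)$, and (C.2) gives $\|h_S\|_1\leqslant q^{1/2}\|h\|_2\leqslant(q/K_2)^{1/2}\|h\|_C$. Substituting this in the last display proves the lemma.
\end{proof}

Put
\[ \mu_0=\frac{\lambda_0}{n},\qquad \mu=\frac{\lambda}{n},\qquad a=K_3n^{(c_3-1)/2},\qquad r=\frac{3\mu q^{1/2}}{2K_2a}. \]
The number $r$ is exactly the $l_2$ bound in \eqref{eq:bounds}. By \eqref{eq:dim},
\[ a\to0,\qquad \frac{\mu_0q^{1/2}}{a}=O\big(n^{(c_1+c_2-c_3)/2}\big)\to0,\qquad \frac{\mu q}{a^2}=O\big(n^{1/2+c_2-c_3}(\log n)^{1/2}\big)\to0. \]
The last limit implies $\mu=o(a^2)$, $r=o(a)$ and $r^2=o(\mu)$. In S.2 and S.3, $n$ is large and every $o(\cdot)$ is a deterministic bound that does not depend on $k$.

We show by induction that every iterate $\gamma=\hat\beta^{[k]}$ has the two properties
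\begin{gather}
\sign(\beta_j)\gamma_j\geqslant a\quad(j\in S),\qquad |\gamma_j|\leqslant a\quad(j\notin S),\label{eq:P1}\\
|z_j\gamma_j|\leqslant\mu/2\quad(j\notin S).\label{eq:P2}
\end{gather}
By (C.1) and $K_3<K_1$, property \eqref{eq:P1} holds whenever $\|\gamma-\beta\|_2=o(a)$.

\medskip\noindent\emph{Step 1: the Lasso.}
With probability at least $1-1/(2n)$,
\begin{equation}\label{eq:start}
\|z\|_\infty\leqslant1/2\qquad\text{and}\qquad\|\hat\beta^{[1]}-\beta\|_2=o(a).
\end{equation}
Indeed, $z_j\sim N(0,\sigma^2/n)$ and $P(|N(0,1)|>x)\leqslant e^{-x^2/2}/x$. For $p\geqslant n$ this gives
\[ P(\|z\|_\infty>\mu_0/2)\leqslant\frac{1}{2p(\log p)^{1/2}}\leqslant\frac1{2n}. \]
Outside this event, Lemma~\ref{lem:cone} with $w_j=w=\mu_0$ yields $\|\hat\beta^{[1]}-\beta\|_2\leqslant3\mu_0q^{1/2}/(2K_2)$, and \eqref{eq:start} follows. For $p<n$, \eqref{eq:start} is checked in S.3.

By Proposition~\ref{prop:shift} with $t=\mu$, outside an event of probability at most $2n^{-7}$ we also have
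\begin{equation}\label{eq:min}
\min\big(|z_j|,|\hat\beta_j^{[1]}|\big)\leqslant\mu\qquad\text{for all }j.
\end{equation}
So \eqref{eq:start} and \eqref{eq:min} hold together with probability at least $1-1/n$. We fix such an outcome for the rest of the proof.

By \eqref{eq:start}, $\hat\beta^{[1]}$ satisfies \eqref{eq:P1}. For $j\notin S$, the smaller of $|z_j|$ and $|\hat\beta_j^{[1]}|$ is at most $\mu$ and the larger is at most $1/2$, which gives \eqref{eq:P2}. For $j\in S$ we have $|\hat\beta_j^{[1]}|\geqslant a>\mu$, so \eqref{eq:min} gives
\begin{equation}\label{eq:zS}
2|z_j|\leqslant2\mu\leqslant\mu/a\qquad(j\in S).
\end{equation}

\medskip\noindent\emph{Step 2: the induction.}
Let $k\geqslant2$, and suppose that $\gamma=\hat\beta^{[k-1]}$ satisfies \eqref{eq:P1} and \eqref{eq:P2}. Together with \eqref{eq:zS}, these give the hypotheses of Lemma~\ref{lem:cone} for $\mA=\mA^{[k-1]}$, $w_j=\mu/|\gamma_j|$ and $w=\mu/a$. Hence $h=\hat\beta^{[k]}-\beta$ satisfies
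\begin{equation}\label{eq:r}
\|h\|_2\leqslant r,\qquad\|h\|_C\leqslant K_2^{1/2}r.
\end{equation}
Since $r=o(a)$, the vector $\hat\beta^{[k]}$ satisfies \eqref{eq:P1}. If an irrelevant variable $j$ is active at step $k$, then \eqref{eq:kkt} gives
\[ \mu=|\gamma_j|\,|z_j-(Ch)_j|\leqslant\mu/2+K_2^{1/2}r\,|\gamma_j|. \]
Since $r^2=o(\mu)$, this forces $|\gamma_j|>r$. Therefore
\begin{equation}\label{eq:drop}
|\hat\beta_j^{[k]}|\leqslant r<|\hat\beta_j^{[k-1]}|\qquad(j\in\mA^{[k]}\setminus S).
\end{equation}
In particular $\hat\beta^{[k]}$ inherits \eqref{eq:P2}, and the induction is complete.

For $k\geqslant3$, the bound \eqref{eq:r} at step $k-1$ makes the second inequality in \eqref{eq:drop} impossible. Hence $\mA^{[k]}=S$, and $\sign(\hat\beta^{[k]})=\sign(\beta)$ by \eqref{eq:P1}.

\medskip\noindent\emph{Step 3: the limit.}
For $k\geqslant3$, the conditions \eqref{eq:kkt} on $S$ become
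\[ C_{SS}(\hat\beta_S^{[k]}-\beta_S)=z_S-\mu\big(1/\hat\beta_j^{[k-1]}\big)_{j\in S}. \]
The eigenvalues of $C_{SS}$ are at least $K_2$ by (C.2). Subtracting consecutive equations and using \eqref{eq:P1}, we obtain
\[ \|\hat\beta_S^{[k+1]}-\hat\beta_S^{[k]}\|_2\leqslant\frac{\mu}{K_2a^2}\,\|\hat\beta_S^{[k]}-\hat\beta_S^{[k-1]}\|_2. \]
As $\mu=o(a^2)$, the iterates converge. Their limit is supported on $S$, satisfies \eqref{eq:P1}, and obeys $\|\hat\beta-\beta\|_2\leqslant r$. It therefore has the signs of $\beta$, and $\|\hat\beta-\beta\|_1\leqslant q^{1/2}r$. \qed

\subsection*{S.3\quad The bound \eqref{eq:start} when $p<n$}

In this case the failure probability of order $1/p$ in Step~1 may be too large. We use the following consequence of the Gaussian isoperimetric inequality (Borell, 1975): if $B\subseteq\mathbb R^n$ is closed and $P(\epsilon\in B)\geqslant1/2$, then
\[ P(\operatorname{dist}(\epsilon,B)>\sigma x)\leqslant e^{-x^2/2}\qquad(x>0). \]
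Take $B=\{u:\|X^Tu\|_\infty\leqslant0.45\lambda_0\}$. The tail bound of Step~1 gives
\[ P(\epsilon\notin B)\leqslant\frac{p^{-0.62}}{1.8(\log p)^{1/2}}<\frac12,\qquad P(\|z\|_\infty>\mu)\leqslant pn^{-8}\leqslant n^{-7}. \]
So with probability at least $1-2n^{-7}$, both $\|z\|_\infty\leqslant\mu\leqslant1/2$ and $\operatorname{dist}(\epsilon,B)\leqslant n^{1/2}\mu$. The second bound implies $z^Th\leqslant0.45\mu_0\|h\|_1+\mu\|h\|_C$ for every $h$. For $h=\hat\beta^{[1]}-\beta$, multiplying \eqref{eq:kkt} by $h_j$ and summing now gives
\[ \|h\|_C^2\leqslant\mu\|h\|_C+\mu_0\big(2\|h_S\|_1-0.55\|h\|_1\big). \]
If $h\in G(S)$, then (C.2) yields $K_2^{1/2}\|h\|_2\leqslant\|h\|_C\leqslant\mu+2\mu_0(q/K_2)^{1/2}=o(a)$. Otherwise $\|h_S\|_1<\|h\|_1/4$, so
\[ 0.05\mu_0\|h\|_1\leqslant\mu\|h\|_C-\|h\|_C^2\leqslant\mu^2/4, \]
and $\|h\|_2\leqslant5\mu^2/\mu_0=O(n^{-1/2}\log n)=o(a)$. \qed

\subsection*{S.4\quad Proof of Proposition~\ref{prop:ties}}

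(i) The choice of minimizer entered only through \eqref{eq:min}, which served to prove \eqref{eq:zS} and to prove \eqref{eq:P2} for $\hat\beta^{[1]}$. If $p<n$, then \eqref{eq:min} follows from the bound $\|z\|_\infty\leqslant\mu$ in S.3. If $p\geqslant n$ and $2c_1+c_2\leqslant1$, then on the event $\|z\|_\infty\leqslant\mu_0/2$, Step~1 gives
\[ |z_j\hat\beta_j^{[1]}|\leqslant3\mu_0^2q^{1/2}/(4K_2)=O(n^{-1/2})=o(\mu)\qquad(j\notin S). \]
A union bound over $S$ gives \eqref{eq:zS} outside an event of probability at most $qn^{-8}\leqslant n^{-7}$.

\medskip\noindent(ii) \emph{The design.}
Take orthonormal vectors $u_0,\dots,u_4$ and a subspace $V$ of dimension $d=\lfloor n^{0.6}\rfloor$ orthogonal to them, all orthogonal to the constant vector. Let $N=-N$ be a set of $2\lceil\exp(n^{0.7})\rceil$ unit vectors in $V$ that contains an orthonormal basis of $V$ and a $(1/n)$-net of its unit sphere. This is possible for large $n$, since $(3n)^d$ points suffice for the net. The columns are
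\[ X_i=n^{1/2}u_i\quad(1\leqslant i\leqslant4),\qquad X_v=n^{1/2}(u_0+\dots+u_4+2v)/3\quad(v\in N). \]
Let $S=\{1,2,3,4\}$ and $\beta_i=1$ on $S$, so that (C.1) holds. For $i\in S$ we have $h_i=n^{-1/2}(u_i-u_0)^TXh$, and hence $|h_i|\leqslant\sqrt2\|h\|_C$. On $G(S)$ this gives $\|h\|_2\leqslant4\|h_S\|_1\leqslant16\sqrt2\|h\|_C$, which is (C.2).

\medskip\noindent\emph{The Lasso minimizer.}
Let $g=n^{-1/2}\epsilon$ and $g_i=u_i^Tg$, let $g_V$ be the projection of $g$ on $V$, and put $\rho=\|g_V\|_2$. We work on an event of probability tending to one on which
\[ \max_{0\leqslant i\leqslant4}|g_i|\leqslant\mu,\qquad \rho=(1+o(1))\sigma n^{-0.2},\qquad \|y\|_2=O(n^{1/2}). \]
Put $m=3(\mu_0+g_0)$, which has order $n^{-0.15}$. Let $Q$ be the polytope of all $b\geqslant0$ with
\[ b_i=1+g_i-g_0-2\mu_0\quad(i\in S),\qquad\sum_{v\in N}b_v=m,\qquad\sum_{v\in N}b_vv=\tfrac32g_V. \]
For $b\in Q$, the projection of $n^{-1/2}(y-Xb)$ on the column space is $\mu_0(u_1+\dots+u_4-u_0)$. Thus $X_j^T(y-Xb)/n=\mu_0$ for every column, and $b$ is a Lasso minimizer.

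Choose $v^*\in N$ with $\|g_V-\rho v^*\|_2\leqslant\rho/n$. Write $\frac32(g_V-\rho v^*)$ as a nonnegative combination of the basis vectors and their negatives, with total mass $\eta\leqslant\frac32d^{1/2}\rho/n=O(n^{-0.9})$. Adding the positive masses $(m-\eta\pm\frac32\rho)/2$ at $\pm v^*$ produces a point of $Q$.

Let $\hat\beta^{[1]}$ be a vertex of $Q$ that maximizes $b_{v^*}+b_{-v^*}$. The equations defining $Q$ amount to fixing $Xb$, so this vertex has linearly independent active columns. Its mass on $N\setminus\{\pm v^*\}$ is at most $\eta$. Its two entries at $\pm v^*$ therefore have sum at least $m-\eta$ and differ by at most $\frac32\rho+\eta$, so both exceed $\rho$.

\medskip\noindent\emph{The iteration.}
Let $T=S\cup\{\pm v^*\}$. At step~2, any remaining variable outside $T$ has weight $w_j\geqslant\mu/\eta\to\infty$. Comparing the objective with its value at $0$ gives $|X_j^T(y-X\hat\beta^{[2]})|/n\leqslant n^{-1/2}\|y\|_2=O(1)$, so \eqref{eq:kkt} deletes all these variables.

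The matrix $C_{TT}$ is invertible and depends neither on $n$ nor on $v^*$. The least squares coefficients on $T$ are $1+g_i-g_0$ for $i\in S$ and $\frac32g_0\pm\frac34g^Tv^*$ at $\pm v^*$. All six exceed $\rho/2$ in absolute value. Suppose that the six entries of $\hat\beta_T^{[k-1]}$ exceed $\rho/4$ in absolute value, as they do for $k=2$. By \eqref{eq:kkt}, the distance from $\hat\beta_T^{[k]}$ to the least squares vector is then
\[ O(\mu/\rho)=O\big(n^{-0.3}(\log n)^{1/2}\big)=o(\rho), \]
uniformly in $k$. So its entries again exceed $\rho/4>\sigma n^{-0.2}/5$ in absolute value, and the claim follows by induction. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bellec, P.~C., Lecu\'e, G., and Tsybakov, A.~B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46:3603--3642.

Bellec, P.~C. and Tsybakov, A.~B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

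Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30:207--216.

B\"uhlmann, P. and Meier, L. (2008). Discussion of ``One-step sparse estimates in nonconcave penalized likelihood models''. \emph{Annals of Statistics}, 36:1534--1541.

Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics}, 42:819--849.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research}, 13:1839--1864.

Lee, J.~D., Sun, D.~L., Sun, Y., and Taylor, J.~E. (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics}, 44:907--927.

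Liu, K., Markovic, J., and Tibshirani, R. (2018). More powerful post-selection inference, with application to the Lasso. arXiv:1801.09037.

Sengupta, S. and Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288.

Tibshirani, R.~J. (2013). The lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7:1456--1490.

van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). \emph{Electronic Journal of Statistics}, 5:688--749.

Yang, Y., Zhu, J., and George, E.~I. (2018). MSP: a multi-step screening procedure for sparse recovery. arXiv:1812.00331.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{Journal of Machine Learning Research}, 11:1081--1107.

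Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli}, 19:2277--2293.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563.

Zhou, S., van de Geer, S., and B\"uhlmann, P. (2009). Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. arXiv:0903.2515.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101:1418--1429.

\endgroup
\end{document}
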